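# Truncated QR factorization with random pivoting in near-optimal mixed precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** The precision of a truncated QR factorization can be lowered as the trailing submatrix shrinks. We bound in advance, from the singular values alone, how much precision such a factorization needs. We give a randomly pivoted Gram–Schmidt factorization that always meets a Frobenius norm tolerance $\varepsilon$, with a precision rule that involves neither the dimensions nor the rank. Its dominant products have low-precision operands and exact accumulation; auxiliary operations use a wider format. If the best rank-$r$ error is at most $(1-\delta)\varepsilon$, the expected sum of the operand precisions over all steps is at most $(1+\delta)\sum_{i\le r}\log_2^+(\sigma_i\sqrt r/\varepsilon)+O_\delta(r)$. For the least such $r$, this is within a factor depending only on $\delta$ of the total precision needed merely to store factors of accuracy $(1-\delta)\varepsilon$, in the worst case over matrices with no larger singular values. If $\sigma_i\le i^{-\alpha}$ for a fixed $\alpha>1/2$, the total precision is $O(r)$ with $r\asymp\varepsilon^{-2/(2\alpha-1)}$, however small $\varepsilon$ is. An $m\times n$ matrix is then factorized in $O(mnr)$ expected bit operations, provided that $\log^3(mn)\le r\le\min(m,n)/\log^2(mn)$.

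**Key words.** Mixed precision, QR factorization, low-rank approximations, random pivoting, bit complexity

**MSC codes.** 65F55, 65G50, 68W20

## 1. Introduction

A low-rank approximation of $A\in\mathbb R^{m\times n}$ is a pair $X\in\mathbb R^{m\times k}$, $Y\in\mathbb R^{n\times k}$ such that
$$\|A-XY^T\|_F\le\varepsilon .$$
Its cost depends on the rank $k$ and on the number of bits carried by each column. Amestoy et al. [1] showed that the columns associated with small singular values can be stored in low precision. Buttari, Mary and Pacteau [4] showed that they can also be computed in low precision, by a pivoted QR factorization whose unit roundoff grows as the trailing submatrix shrinks.

Their analysis says when the precision may be lowered, but not how soon this will happen. That depends on the trailing norms, which for pivoted QR can be far larger than the errors of the truncated singular value decomposition (SVD). Moreover, their rigorous bound has a constant of order $mk^{3/2}$, and their practical rule keeps a factor $\sqrt{n-j}$ at step $j$. Every step therefore uses at least of the order of $\log n$ bits when $k\le n/2$.

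This raises a basic question: does *computing* a low-rank approximation by pivoted QR require substantially more precision than *storing* one? We show that it does not, if the pivots are sampled at random and the rounding is suitably arranged.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$, let $0<\delta\le1/2$, and let $r\ge1$ be an integer such that
$$\Big(\sum_{i>r}\sigma_i^2\Big)^{1/2}\le(1-\delta)\varepsilon .\tag{1.1}$$
Define
$$s_i=\max\{0,\log_2(\sigma_i\sqrt r/\varepsilon)\},\qquad i=1,\dots,r .\tag{1.2}$$
At precision $s_i$, rounding the $i$-th singular triplet causes an error of order $\varepsilon/\sqrt r$. Let $t_j$ be the operand precision at step $j$ of our factorization, which knows neither $r$ nor the $\sigma_i$. Our main result is that, for every $p\ge1$,
$$\mathbb E\sum_{j=1}^k t_j^{\,p}\ \le\ (1+\delta)\sum_{i=1}^r s_i^{\,p}+C_{p,\delta}\,r .\tag{1.3}$$
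The case $p=1$ models a cost proportional to the word length, and $p=2$ models schoolbook multiplication. The precisions are those of the operands in the $2mnk$ dominant multiplications, whose sums are accumulated exactly. There are also $O((m+n)k^2)$ auxiliary operations, and $O(mn)$ per change of precision, in a wider format.

The contributions are the following.

1. In section 3 we define the factorization and prove that its error never exceeds $\varepsilon$. The bound allows worst-case rounding errors and has no dimensional constant.
2. In section 4 we prove (1.3), taking into account the effect of rounding on all later pivots and trailing norms.
3. In section 5 we give an implementation based on integer matrix products. For algebraically decaying singular values, in the range stated in the abstract, it needs $O(mnr)$ *bit* operations. This is the order of the number of *floating-point* operations in $r$ steps of classical QR.
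4. In section 6 we compare (1.3), for $p=1$, with a lower bound on storage. We also show that it fails for the two pivoting strategies of [4].

The closest earlier bounds on trailing norms are those of Epperly [10] and Divan and Gilles [9], which go back to an argument of Deshpande and Vempala [8]. They control products of trailing norms by determinants, in exact arithmetic. Gilles [12] does the same for greedy pivots. Section 4 develops this idea in a form that survives coarse rounding. Connolly, Higham and Pranesh [7] lower the precision inside a randomized range finder. Saha, Srivastava and Pilanci [16] project onto a quantized basis, as we do, with bit budgets that depend on dimensions and condition numbers. Carson, Chen and Khan [5] allocate bits to factors that have already been computed. To our knowledge, no bound like (1.3) on the working precision was known.

## 2. Background

Logarithms are in base 2 unless written $\ln$, and $a_+=\max(a,0)$. Vector norms are Euclidean. The singular values of a matrix $B$ are denoted by $\sigma_i(B)$ and padded with zeros. We write $\bar s=r^{-1}\sum_{i\le r}s_i$.

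**2.1. QR factorization with random pivoting.** A step of modified Gram–Schmidt selects a column $b$ of the trailing matrix $B$ and replaces $B$ with $(I-bb^T/\|b\|^2)B$. Businger–Golub pivoting [3] selects the longest column. Random pivoting, also called adaptive sampling [8, 6], selects $b$ with probability $\|b\|^2/\|B\|_F^2$. It differs from the randomized pivoting of [4], which applies the Businger–Golub rule to a Gaussian sketch.

**2.2. Two functions of the singular values.** For $\theta>0$, let
$$\varphi_\theta(B)=\tfrac12\log\det(I+\theta^{-2}B^TB),\qquad g_\theta(B)=\Big(\sum_i\frac{\theta^2\sigma_i(B)^2}{\theta^2+\sigma_i(B)^2}\Big)^{1/2}.$$
The first is the information gain used as a potential in sequential learning [17]. The second is a smoothed truncation error. Both are nonnegative and increase with each singular value.

The map $\sigma\mapsto\theta\sigma/\sqrt{\theta^2+\sigma^2}$ is 1-Lipschitz. Mirsky's inequality $\sum_i(\sigma_i(B)-\sigma_i(B'))^2\le\|B-B'\|_F^2$ therefore gives
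$$|g_\theta(B)-g_\theta(B')|\le\|B-B'\|_F .\tag{2.1}$$

## 3. Error analysis

Set $\eta=\delta/32\le1/64$ and $\nu=(1-8\eta)\varepsilon$. The factorization runs in phases $\ell=L,\dots,1$, where $L\ge1$ satisfies $\|A\|_F\le2^L\nu$ and $L=O(\log(2+\|A\|_F/\varepsilon))$. Phase $\ell$ brings the trailing norm from about $2^\ell\nu$ to about $2^{\ell-1}\nu$. Its precision, unit roundoff and error allowance are
$$t(\ell)=\lceil \ell+2\log \ell+\log(1/\delta)\rceil+5,\qquad u_\ell=2^{-t(\ell)},\qquad \rho_\ell=u_\ell2^\ell\nu .$$
For example, $t(1)=7$ when $\delta=1/2$. We have
$$u_\ell\le\eta/2,\qquad \rho_\ell\le\eta\nu/\ell^2,\qquad \sum_\ell\rho_\ell\le1.65\,\eta\nu .\tag{3.1}$$
Within a phase we write $t,u,\rho$ for these quantities.

In Algorithm 3.1, $\Pi_j=I-x_jx_j^T/\|x_j\|^2$, and $Z_j$ is the diagonal projector that sets column $i_j$ to zero. The intermediate matrices $B_j$ and $F_j$ define the method; section 5 shows how to avoid forming them.

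> **Algorithm 3.1.** Truncated QR with random pivoting in mixed precision.
>
> **Input:** $A,\varepsilon,\delta$. Set $F=A$. For $\ell=L,\dots,1$:
>
> 1. Round $F$ to obtain $B_0$, and set $j=0$.
> 2. While $\|B_j\|_F>2^{\ell-1}\nu$:
>    - increase $j$ by one, draw a pivot $i_j$, and let $b_j$ be column $i_j$ of $B_{j-1}$;
>    - round $b_j/\|b_j\|$ to obtain $x_j$, and let $B_j=\Pi_jB_{j-1}Z_j$.
> 3. Set $\kappa=j$ and $F_0=B_0$. For $j=1,\dots,\kappa$:
>    - round $z_j=F_{j-1}^Tx_j/\|x_j\|^2$ to obtain $y_j$;
>    - let $F_j=(F_{j-1}-x_jy_j^T)Z_j$.
> 4. Append the $x_j$ to $X$ and the $y_j$ to $Y$, and set $F=F_\kappa$.
>
> **Output:** $X,Y$.

The analysis uses only the following assumptions.

* **(A1)** Rounding preserves zeros, and in each phase
$$\|B_0-F\|_F\le\rho,\qquad \Big\|x_j-\frac{b_j}{\|b_j\|}\Big\|\le u,\qquad \sum_{j\le\kappa}\|x_j\|^2\|y_j-z_j\|^2\le\rho^2 .$$
* **(A2)** Given the past, including all earlier rounding errors, a column $b$ of $B_{j-1}$ is drawn with probability at most $(1+\eta)\|b\|^2/\|B_{j-1}\|_F^2$.
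* **(A3)** The loop in line 2 continues only if $\|B_j\|_F>2^{\ell-1}\nu$, and stops only if $\|B_j\|_F\le(1+\eta)2^{\ell-1}\nu$.

Subject to these conditions, the rounding errors may be chosen by an adversary. A pivot column stays zero once it has been eliminated. Hence the total number $k$ of steps is at most $n$, and $Y^T$ is upper trapezoidal after a column permutation. Without rounding, $X$ has orthonormal columns. With rounding, we neither claim nor use orthogonality.

In line 3, each $z_j$ is computed from the already rounded $y_1,\dots,y_{j-1}$. Error feedback of this kind is used in quantization [15]. Here it makes the errors add in squares, whatever the conditioning of $X$.

**Lemma 3.1.** *In each phase,*
$$\|F_\kappa-B_\kappa\|_F\le\rho,\qquad \Big\|B_0-\sum_{j\le\kappa}x_jy_j^T-F_\kappa\Big\|_F\le\rho+u\|B_0\|_F .\tag{3.2}$$
*Moreover, for every $J\le\kappa$,*
$$\sum_{j\le J}\|x_j\|^2\|z_j\|^2\le\|B_0\|_F^2+\sum_{j\le J}\|x_j\|^2\|y_j-z_j\|^2 .\tag{3.3}$$

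*Proof.* By the definition of $z_j$,
$$F_{j-1}-x_jy_j^T=\Pi_jF_{j-1}+x_j(z_j-y_j)^T,$$
and the two terms on the right have orthogonal column spaces. Therefore
$$\|F_j\|_F^2\le\|F_{j-1}\|_F^2-\|x_j\|^2\|z_j\|^2+\|x_j\|^2\|y_j-z_j\|^2 .$$
Summing gives (3.3).

Let $G_j=\Pi_j(F_{j-1}-B_{j-1})+x_j(z_j-y_j)^T$, and let $f_j$ be its column $i_j$. Then $F_j-B_j=G_jZ_j$. The same orthogonality gives
$$\|F_j-B_j\|_F^2+\|f_j\|^2=\|G_j\|_F^2\le\|F_{j-1}-B_{j-1}\|_F^2+\|x_j\|^2\|y_j-z_j\|^2 .\tag{3.4}$$
Summing and using (A1), we obtain $\|F_\kappa-B_\kappa\|_F^2+\sum_j\|f_j\|^2\le\rho^2$.

The matrix $B_0-\sum_jx_jy_j^T-F_\kappa$ consists of the columns erased in line 3. These are the vectors $\Pi_jb_j+f_j$, and they occupy distinct positions. Since $\Pi_jx_j=0$, assumption (A1) gives $\|\Pi_jb_j\|\le u\|b_j\|$. Also $\|B_j\|_F^2\le\|B_{j-1}\|_F^2-\|b_j\|^2$, so $\sum_j\|b_j\|^2\le\|B_0\|_F^2$. The second bound in (3.2) follows by the triangle inequality. ∎

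**Theorem 3.2.** *Under (A1)–(A3), every run of Algorithm 3.1 satisfies $\|A-XY^T\|_F\le\varepsilon$. Throughout phase $\ell$,*
$$\|B_j\|_F\le1.04\cdot2^\ell\nu .\tag{3.5}$$

*Proof.* By (A3), (3.1) and (3.2), phase $\ell$ ends with
$$\|F\|_F\le(1+\eta)2^{\ell-1}\nu+\rho_\ell\le(1+2\eta)2^{\ell-1}\nu .$$
Each phase $\ell$, including the first, thus starts with $\|F\|_F\le(1+2\eta)2^\ell\nu$. Hence $\|B_j\|_F\le\|B_0\|_F\le(1+2.5\eta)2^\ell\nu$, which implies (3.5).

Phase $\ell$ commits an error of at most $\rho_\ell$ in line 1, and at most $2.04\rho_\ell$ in (3.2). Adding these errors to the norm of the final $F$ gives
$$\|A-XY^T\|_F\le(1+2\eta)\nu+3.04\cdot1.65\,\eta\nu\le(1+8\eta)\nu\le\varepsilon .\qquad∎$$

## 4. Precision analysis

We now show that the precision of each step is paid for by a decrease of $\varphi$. Assume (1.1) and (A1)–(A3), and set
$$\theta=\frac{\delta\varepsilon}{4\sqrt r},\qquad D=\frac{\varepsilon^2}{\theta^2}=\frac{16r}{\delta^2},\qquad \mu=(1-16\eta)\varepsilon .$$

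Consider the sequence consisting of $A$, then $B_0,\dots,B_\kappa$ of phase $L$, then those of phase $L-1$, and so on. It has two kinds of transitions. A *step* replaces $B$ with $\Pi BZ$. A *jump* leads to the first matrix of a phase. By (A1), (3.1) and (3.2), the Frobenius norms of the jumps sum to at most $2\sum_\ell\rho_\ell\le4\eta\varepsilon$.

**Lemma 4.1.** *Every matrix $B$ of this sequence satisfies $g_\theta(B)\le(1-20\eta)\varepsilon$. If $\vartheta=2^\tau\theta$ with $\tau\ge0$, the jumps increase $\varphi_\vartheta$ by at most $2^{-\tau}D$ in total.*

*Proof.* By (1.1),
$$g_\theta(A)\le\sqrt r\,\theta+(1-\delta)\varepsilon=(1-24\eta)\varepsilon .$$
A step increases no singular value. The first claim therefore follows from (2.1). It also holds on the segment joining the two ends of any jump.

The gradient of $\varphi_\vartheta$ at $B$ is $B(\vartheta^2I+B^TB)^{-1}/\ln2$. On these segments,
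$$\sum_i\frac{\sigma_i(B)^2}{(\vartheta^2+\sigma_i(B)^2)^2}\le\frac{g_\theta(B)^2}{\vartheta^2\theta^2}\le\frac{\varepsilon^2}{\vartheta^2\theta^2}.$$
The total increase is thus at most $4\eta\varepsilon^2/(\vartheta\theta\ln2)\le2^{-\tau}D$. ∎

In the rest of this section the steps are numbered $j=1,\dots,k$ across all phases. If step $j$ lies in phase $\ell$ and starts from the matrix $B$, put
$$t_j=t(\ell),\qquad a_j=\log(\|B\|_F/\mu).$$
Since $\nu/\mu\ge1+\delta/4$, assumption (A3) gives
$$a_j\ge\ell-1+\delta/4 .\tag{4.1}$$

**Lemma 4.2.** *Let $\vartheta=2^\tau\theta$ with $\tau\ge0$, and let $\gamma_j\ge0$ be the decrease of $\varphi_\vartheta$ at step $j$. Then*
$$\mathbb E\big[4^{(a_j-\tau)_+-\gamma_j}\,\big|\,\text{past}\big]\le1 .$$

*Proof.* Let $B$ be the current matrix, $b$ the pivot column and $x$ its rounded normalization. Put
$$W=\vartheta^2(\vartheta^2I+BB^T)^{-1}=I-B(\vartheta^2I+B^TB)^{-1}B^T .$$
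We have $(\Pi B)^T\Pi B=B^TB-B^Txx^TB/\|x\|^2$. The determinant formula for a rank-one update gives
$$\frac{\det(\vartheta^2I+(\Pi B)^T\Pi B)}{\det(\vartheta^2I+B^TB)}=\frac{x^TWx}{\|x\|^2}.$$
Erasing a column can only lower the determinant further. Using $0\preceq W\preceq I$ and (A1), we obtain
$$2^{-\gamma_j}\le\frac{\|W^{1/2}x\|}{\|x\|}\le\frac1{1-u}\Big(\frac{\|W^{1/2}b\|}{\|b\|}+u\Big).$$
The right-hand side does not depend on how $x$ was rounded.

All expectations below are conditional on the past. By (A2),
$$\mathbb E\,\frac{\|W^{1/2}b\|^2}{\|b\|^2}\le(1+\eta)\frac{\operatorname{tr}(B^TWB)}{\|B\|_F^2}=(1+\eta)\frac{g_\vartheta(B)^2}{\|B\|_F^2}.$$
Lemma 4.1 gives $g_\vartheta(B)\le2^\tau g_\theta(B)\le2^\tau(1-20\eta)\varepsilon$. By (3.1) and (3.5), $u\|B\|_F\le1.04\eta\varepsilon$. Minkowski's inequality now yields
$$\big(\mathbb E\,4^{-\gamma_j}\big)^{1/2}\le\frac{\sqrt{1+\eta}\,(1-20\eta)+1.04\eta}{1-\eta/2}\cdot\frac{2^\tau\varepsilon}{\|B\|_F}\le\frac{2^\tau\mu}{\|B\|_F}=2^{\tau-a_j}.$$
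This proves the claim when $a_j\ge\tau$. Otherwise the claim follows from $\gamma_j\ge0$. ∎

**Lemma 4.3.**

*(a) For every $\tau\ge0$, $\ \mathbb E\sum_j(a_j-\tau)_+\le\varphi_{2^\tau\theta}(A)+2^{-\tau}D$.*

*(b) For every $\omega\ge0$, $\ \mathbb P\big(\sum_ja_j>\varphi_\theta(A)+D+\omega\big)\le4^{-\omega}$.*

*(c) For every $\ell\ge1$, the expected sum of the $a_j$ over the phases numbered at most $\ell$ is at most $(\ell+2)D$.*

*Proof.* Set $a_j=\gamma_j=0$ for $k<j\le n$. The past determines whether step $j$ takes place, its phase, and $a_j$. Since $\varphi_\vartheta\ge0$, Lemma 4.1 gives
$$\sum_j\gamma_j\le\varphi_\vartheta(A)+2^{-\tau}D$$
in every run. Lemma 4.2 and Jensen's inequality give $\mathbb E[\gamma_j\mid\text{past}]\ge(a_j-\tau)_+$. This proves (a).

Iterating Lemma 4.2 with $\tau=0$ gives $\mathbb E\,4^{\sum_j(a_j-\gamma_j)}\le1$. Markov's inequality proves (b).

For (c) we may assume $\ell\le L$. For $v\ge0$ and $0<c\le1$,
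$$\ln(1+v)=\int_0^1\frac{v\,dh}{1+hv}\le cv+\frac{v}{1+v}\ln\frac1c ,$$
because $1+hv\ge\max\{1,h(1+v)\}$ on $[0,1]$. Apply this with $c=4^{-\ell}$ and $v=\sigma_i(B_0)^2/\theta^2$, where $B_0$ is the first matrix of phase $\ell$, and sum over $i$. By (3.5) and Lemma 4.1,
$$(2\ln2)\,\varphi_\theta(B_0)\le1.04^2D+(2\ln2)\,\ell D .$$
Thus $\varphi_\theta(B_0)\le(\ell+1)D$. The argument for (a), with $\tau=0$ and started at $B_0$, proves (c). ∎

Part (a) holds at every threshold $\tau$. This allows us to compare the two lists of precisions under a nonlinear cost.

**Theorem 4.4.** *Let $0<\delta\le1/2$ and $p\ge1$, and assume (1.1) and (A1)–(A3). There is a constant $C$, depending only on $p$ and $\delta$, such that*
$$\mathbb E\sum_{j=1}^kt_j^{\,p}\le(1+\delta)\sum_{i=1}^rs_i^{\,p}+Cr .$$
*Moreover, $\mathbb E\,k\le Cr\log(2+\bar s)$ and $\mathbb E\,k^2\le Cr^2(1+\bar s)^2$.*

*Proof.* The constant $C$ may change from line to line.

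We have $t(\ell)/(\ell-1)\to1$. By (4.1), there is therefore an integer $\ell_*$, depending only on $p$ and $\delta$, such that $t_j^p\le(1+\delta/3)a_j^p$ in all phases $\ell>\ell_*$. By (4.1) and Lemma 4.3(c), the other phases contain at most $(4/\delta)(\ell_*+2)D$ steps in expectation. Each of these has $t_j\le t(\ell_*)$. Hence
$$\mathbb E\sum_jt_j^p\le(1+\delta/3)\,\mathbb E\sum_ja_j^p+Cr .\tag{4.2}$$

For $\sigma_i>0$, put $\lambda_i=\log(\sigma_i/\theta)$. Then
$$\varphi_{2^\tau\theta}(A)=\sum_i\tfrac12\log(1+4^{\lambda_i-\tau})\le\sum_i\big[(\lambda_i-\tau)_++4^{-|\lambda_i-\tau|}\big].$$
If $p=1$, use Lemma 4.3(a) at $\tau=0$. If $p>1$, integrate it using
$$a^p=p(p-1)\int_0^\infty(a-\tau)_+\,\tau^{p-2}\,d\tau\qquad(a\ge0).$$
In both cases,
$$\mathbb E\sum_ja_j^p\le CD+\sum_i\psi(\lambda_i),\qquad 
\psi(\lambda)=\begin{cases}C4^{\lambda},&\lambda\le0,\\ \lambda^p+C(1+\lambda^{p-1}),&\lambda>0.\end{cases}$$

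For $i>r$ we use $\psi(\lambda_i)\le C4^{\lambda_i}=C\sigma_i^2/\theta^2$. By (1.1), these terms sum to at most $CD$. For $i\le r$ we have $\lambda_i\le s_i+\log(4/\delta)$, so $\psi(\lambda_i)\le(1+\delta/3)s_i^p+C$. The first claim follows from (4.2) and $(1+\delta/3)^2\le1+\delta$.

The case $p=1$ also shows that $\varphi_\theta(A)+D\le Cr(1+\bar s)$. Since $k\le(4/\delta)\sum_ja_j$, Lemma 4.3(b) gives the bound on $\mathbb E\,k^2$.

Finally, (4.1) and Lemma 4.3 bound the expected number of steps by

* $12D/\delta$ in phase 1;
* $4D$ in the phases $2^{q-1}<\ell\le2^q$, for each $q\ge1$;
* $2^{-q}Cr(1+\bar s)$ in the phases $\ell>2^q$.

Summing up to $q=\lceil\log(2+\bar s)\rceil$ gives the bound on $\mathbb E\,k$. ∎

## 5. Pivoted QR factorization with integer products

We now realize (A1)–(A3) in finite arithmetic. Step indices are again local to a phase. Put $w=L+\log(mn/\delta)$. We assume that the entries of $A$ can be read in fixed point, relative to $\|A\|_F$, to $O(w)$ bits.

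**5.1. Rounding.** We round to the nearest multiple of a grid size. The grid size is the largest power of two not exceeding
$$\rho/\sqrt{mn}\ \text{ for }B_0,\qquad u/\sqrt m\ \text{ for the }x_j,\qquad \rho/\sqrt{n\kappa}\ \text{ for the }y_j .$$
In norm, this uses at most a fraction $(1+u)/2$ of each allowance in (A1).

Let $X_\ell$ and $Y_\ell$ hold the vectors produced in the phase. By (A1), (3.3) and (3.5), $\|Y_\ell\|_F\le1.1\cdot2^\ell\nu$. It follows that each of $B_0$, $X_\ell$ and $Y_\ell$ is a power of two times an integer matrix whose entries have root mean square at most $2^{t+2}$.

A signed integer $a$ has at most $t+3+2^{-t}|a|$ bits. The lengths of the entries thus have root mean square at most $t+7$, although individual entries can be longer. Alternatively, floating-point numbers with $t+1$ significant bits satisfy (A1), by (3.3), in the absence of underflow and overflow.

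**5.2. Pivoting.** We use rejection sampling, as in [11]. At step $j$, propose a column $b^0$ of $B_0$ with probability $\|b^0\|^2/\|B_0\|_F^2$. Reject it if it has already been a pivot. Otherwise compute
$$b=\Pi_{j-1}\cdots\Pi_1b^0,\qquad \beta=\|b\|^2/\|b^0\|^2 ,$$
and let $\hat\beta$ be the computed value of $\beta$. Accept with probability $(\hat\beta-\eta/10)_+$.

Suppose that $|\hat\beta-\beta|\le\eta/110$. The acceptance probability then lies between $\beta-\eta/9$ and $\beta$. While the loop continues, (A3) and (3.5) give $\|B_0\|_F^2\le4.33\|B_{j-1}\|_F^2$. A given column is therefore selected with probability at most
$$\frac{\|b\|^2}{\|B_{j-1}\|_F^2-(\eta/9)\|B_0\|_F^2}\le(1+\eta)\frac{\|b\|^2}{\|B_{j-1}\|_F^2},$$
which is (A2). Each proposal succeeds with probability at least $1/5$, and an accepted column has $\beta\ge\eta/11$.

**5.3. Updates.** The first dominant product is $B_0^TX_\ell$. Its columns give
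$$z_j=\|x_j\|^{-2}\,Z_1\cdots Z_{j-1}\Big(B_0^Tx_j-\sum_{l<j}(x_l^Tx_j)\,y_l\Big).\tag{5.1}$$
The same recurrence without rounding to the grid gives $v_j=B_{j-1}^Tx_j/\|x_j\|^2$. At step $j$, the squared norm of each remaining column $i$ drops by $\|x_j\|^2(v_j)_i^2$. This gives $\|B_j\|_F$, which we compare with $(1+\eta/2)2^{\ell-1}\nu$.

The second dominant product is $X_\ell Y_\ell^T$. The matrix $F_\kappa$ is $B_0-X_\ell Y_\ell^T$ with the pivot columns erased. Both products are evaluated exactly in integer arithmetic.

The sampler does not use $B_0^TX_\ell$. One may therefore process a panel of proposals before multiplying by $B_0^T$, and discard any pivots that turn out to lie past the end of the phase. The distribution of the output is unchanged, and both dominant products become matrix–matrix products. The counts below are for panels of one proposal.

**Theorem 5.1.** *With auxiliary floating-point arithmetic of $O(w)$ bits, this implementation satisfies (A1)–(A3). With schoolbook arithmetic, and not counting addressing, its expected number of bit operations is*
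$$O\Big(mn\,\mathbb E\sum_{j=1}^kt_j^2+\big(mnL+(m+n)\,\mathbb E\,k^2\big)w^2\Big).$$

*Proof.* Let $\xi$ be the auxiliary unit roundoff. Write $\zeta$ for any quantity bounded by $C(mn)^C\xi$ with $C$ an absolute constant, and recall that $\kappa\le n$. We use the standard fact that an inner product of length $N$ has error $O(N\xi)$ times the product of the norms, when $N\xi\le1/2$ [13, Chapter 3].

Each $\Pi_l$ is a contraction. Hence $b$ is computed with error $\zeta\|b^0\|$, and $\beta$ with error $\zeta$. For an accepted column, $b/\|b\|$ is computed with error $\zeta/\sqrt\eta$.

By induction on $j$, inequality (3.3) bounds the earlier vectors $y_l$ in (5.1) by $O(2^\ell\nu)$. Evaluating (5.1) from the stored vectors therefore causes a local error $\zeta2^\ell\nu$. For the $y_j$, this is added to the grid error.

For the $v_j$, the local error is the only one. Apply (3.3) and (3.4) with the computed $v_j$ in place of the $y_j$. The matrices defined by these vectors stay within $\zeta2^\ell\nu$ of the $B_j$. Thus the computed $v_j$ have error $\zeta2^\ell\nu$, and the squared norms have error $\zeta4^\ell\nu^2$.

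Take $\xi\le(u/(mn))^{C'}$ with $C'$ a large absolute constant. Since $u\le\eta/2$, all these errors fit in the margins left in sections 5.1–5.3. This choice needs $O(w)$ bits.

There are $O(mn)$ auxiliary operations per phase, and an expected $O((m+n)j)$ at step $j$. Each costs $O(w^2)$.

In a dominant product, a multiplication costs the product of the lengths of its operands, up to a constant. By the Cauchy–Schwarz inequality, these costs sum to $O(mn\kappa(t+7)^2)$. We accumulate positive and negative terms in separate binary counters. Adding a term then has an amortized cost proportional to its length, since each further carry erases a one. The final subtraction costs $O(w)$ per entry of the result, which is covered by the auxiliary count. ∎

**Corollary 5.2.** *Fix $\alpha>1/2$ and $p\ge1$, and take $\delta=1/2$. Suppose that $\sigma_i\le i^{-\alpha}$ for all $i$ and that $0<\varepsilon\le1/2$. Let*
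$$r=\Big\lceil\big(4/((2\alpha-1)\varepsilon^2)\big)^{1/(2\alpha-1)}\Big\rceil .$$
*Then $\mathbb E\,k\le\mathbb E\sum_jt_j^p=O(r)$. If also $\log^3(mn)\le r\le\min(m,n)/\log^2(mn)$, the expected number of bit operations is $O(mnr)$. The constants depend only on $\alpha$ and $p$.*

*Proof.* We have $\sum_{i>r}\sigma_i^2\le r^{1-2\alpha}/(2\alpha-1)\le\varepsilon^2/4$, so (1.1) holds. The same inequality gives $s_i\le\alpha\log(r/i)+O(1)$. Since
$$\sum_{i\le r}\log^p(r/i)\le r\int_0^1\log^p(1/h)\,dh=O(r),$$
Theorem 4.4 gives the first claim, and also $\mathbb E\,k^2=O(r^2)$. In the stated range, $L$ and $w$ are $O(\log(mn))$. Every term in Theorem 5.1 is then $O(mnr)$. ∎

In uniform precision, $r$ steps with operands of $\log(1/\varepsilon)$ bits cost $\Theta(mnr\log^2(1/\varepsilon))$ in the same model. For these spectra, the gain from mixed precision thus grows without bound as $\varepsilon$ decreases.

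## 6. Optimality

**6.1. Comparison with storage.** A *format* is a family of sets $\mathcal T_1,\mathcal T_2,\dots$ of $m\times n$ matrices of rank at most one, with $|\mathcal T_t|\le2^{(m+n)t}$. This covers any way of storing a pair of vectors with $t$ bits per entry, scaling included. A sum of terms taken from $\mathcal T_{t_1},\dots,\mathcal T_{t_k}$ has *total precision* $\sum_jt_j$.

Let $T_*$ be the least $T$ for which some format has the following property: every $M$ with $\sigma_i(M)\le\sigma_i$ for all $i$ lies within Frobenius distance $(1-\delta)\varepsilon$ of a sum of total precision at most $T$. The format may depend on $\varepsilon$ and on the $\sigma_i$, and the cost of finding the sum is ignored.

The next lemma is a volume comparison of the kind used for entropy numbers; see [14] for Schatten classes.

**Lemma 6.1.** *There is an absolute constant $C_0$ such that, for $1\le r\le\min(m,n)$,*
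$$T_*\ge\frac{m+n-r}{m+n+1}\sum_{i\le r}s_i-C_0r .$$

*Proof.* Let $q$ be the number of positive $s_i$; we may assume $q\ge1$. Put $N_i=m+n-2i+1$ and
$$N=\sum_{i\le q}N_i=q(m+n-q)\ge q(m+n)/2 .$$
Consider the matrices $M=U\operatorname{diag}(d_1,\dots,d_q)V^T$, where $U\in\mathbb R^{m\times q}$ and $V\in\mathbb R^{n\times q}$ are unit lower trapezoidal and $\sigma_i/8\le d_i\le\sigma_i/4$. If $\|U\|_2,\|V\|_2\le2$, then $\sigma_i(M)\le\sigma_i$ for all $i$.

An $m\times q$ matrix with independent centered entries in $[-1,1]$ has norm $O(\sqrt{m+q})$ with probability at least $3/4$ [18, Theorem 4.4.5]. Let the free entries of $U$ and $V$ range over $[-c/\sqrt{m+n},\,c/\sqrt{m+n}]$, where $c\le1/2$ is a small absolute constant. Then both norm conditions hold on at least half of this cube.

Map $(U,d,V)$ to the $N$ entries of $M$ that lie in its first $q$ rows or first $q$ columns. Gaussian elimination recovers the parameters, so the map is injective. In elimination order its Jacobian is triangular, with determinant $\prod_id_i^{N_i-1}$. The image of the admissible parameters therefore has volume at least
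$$\prod_{i\le q}\Big(\frac{c\,\sigma_i}{8\sqrt{m+n}}\Big)^{N_i}.$$

A ball of radius $\varepsilon$ in $\mathbb R^N$ has volume at most $(\varepsilon\sqrt{2\pi e/N})^N$. There are $2^T$ sequences of positive integers with sum at most $T$, and hence at most $2^{(m+n+1)T}$ sums of total precision at most $T$. Comparing volumes gives
$$(m+n+1)T_*\ge\sum_{i\le q}N_i\big(s_i-\tfrac12\log(r/q)-O(1)\big).$$
Both $N_i$ and $s_i$ are nonincreasing, so Chebyshev's sum inequality gives $\sum_iN_is_i\ge(m+n-q)\sum_is_i$. The other terms are $O((m+n)r)$, because $q\log(r/q)\le r$. ∎

**Theorem 6.2.** *Let $\|A\|_F>\varepsilon$, and let $r$ be the least integer satisfying (1.1). Under (A1)–(A3),*
$$\mathbb E\sum_jt_j\le C_\delta\,T_* .$$
*If $\delta$ is fixed, $r/(m+n)\to0$ and $\bar s\to\infty$, then $\mathbb E\sum_jt_j\le(1+\delta+o(1))\,T_*$.*

*Proof.* Any approximation of $A$ within $(1-\delta)\varepsilon$ has rank at least $r$, so $T_*\ge r$. The fraction in Lemma 6.1 is at least $1/3$, so $\sum_is_i\le3(1+C_0)T_*$. Theorem 4.4 with $p=1$ gives the first claim. In the stated limit, the fraction tends to one and $r=o(\sum_is_i)$, which gives the second. ∎

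**6.2. Other pivoting strategies.** The known sensitivity of greedy pivoting to outlying columns [6] rules out (1.3) for the strategies of [4], even in exact arithmetic. Take
$$A=\begin{bmatrix}2I_q&0\\0&\mathbf 1^T\end{bmatrix},\qquad \mathbf 1=(1,\dots,1)^T\in\mathbb R^{100q},\qquad \varepsilon=5\sqrt q,\qquad\delta=\tfrac12 .$$
Then (1.1) holds with $r=1$, and $s_1=1$. Algorithm 3.1 thus has bounded expected total precision. Businger–Golub pivoting eliminates the $q$ columns of norm 2 first, and so needs $q+1$ steps.

For pivoting on a Gaussian sketch, replace $2I_q$ with $I_q$. The $q+1$ distinct columns are now orthonormal, and repeating a column does not affect which sketched vector is longest. By symmetry, the repeated column is equally likely to be selected at any of the $q+1$ positions. More than $q/2$ steps are therefore needed on average to reach the tolerance.

## 7. Conclusions and future work

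We have bounded the working precision of a truncated QR factorization in terms of the singular values of its input. With sampled pivots, exact accumulation and feedback of rounding errors, the precision rule needs no dimensional factor. For a fixed slack in the tolerance, the expected total operand precision is within a constant factor of the worst-case storage limit. For algebraic decay, it amounts to a bounded number of bits per unit of target rank.

The results have limits. They concern the Frobenius norm, and the constants have not been optimized. The auxiliary operations need a wider format, and their cost is no longer negligible when the rank approaches the dimensions. Theorem 6.2 concerns total precision and gives no lower bound on the running time of arbitrary low-rank algorithms. We report no experiments. Natural next steps are an implementation on integer matrix units, a Householder version with the same precision rule, and an inexpensive deterministic pivoting strategy that satisfies Lemma 4.2.
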